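\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\Gau}{\widehat{\mathfrak{G}}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Additive Bounds for Learning Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m$ points, radius $R$ and margin $\rho$, one kernel has complexity
$\sqrt{B/m}$, where $B=R^2/\rho^2$. The standard bounds for convex
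combinations of $p$ kernels multiply this by $\sqrt{\log p}$. We show that
for bounded Lipschitz losses the cost of learning the kernel is additive, and
we determine its order. For $2\le p\le B$, the worst-case Gaussian complexity
is $(\sqrt B+\Theta(\sqrt p))/\sqrt m$ and the margin dimension is
$\lfloor B\rfloor+\Theta(p)$, with leading constant one and no logarithm. The
complexity bound comes from a data-dependent inequality that is optimal among
rotation-invariant bounds, up to a universal constant, for every family of
kernel matrices. We also obtain an additive bound for $L_2$ regularization.
\end{abstract}

\section{Introduction}

A kernel method is only as good as its kernel. Learning kernel algorithms
therefore take $p$ base kernels and use the sample to choose both a
combination of them and a large-margin predictor. The basic theoretical
question is how much this freedom costs compared with a fixed kernel.

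Let $R^2$ bound the diagonal of the base kernels, let $\rho$ be the margin,
and put $B=R^2/\rho^2$. For one kernel, at most $B$ points can be shattered
\cite{vapnik}, and the classical margin bound has the complexity term
$2\sqrt{B/m}$ \cite{mrt}. For convex combinations, Lanckriet et al.\
\cite{lanckriet} obtained $O(\sqrt{pB/m})$. Srebro and Ben-David \cite{srebro}
obtained $\widetilde O(\sqrt{(p+B)/m})$, where logarithms of $m$ multiply both
$p$ and $B$. Cortes, Mohri and Rostamizadeh \cite{cmr09} bounded the Rademacher
complexity by the traces of the kernel matrices and deduced the term
$2\sqrt{2e\lceil\log p\rceil B/m}$. Theirs is the theorem we strengthen.

The same authors later lowered $2e$ to $23e/22$ \cite{cmr10}, and bounds of
the same order appear in \cite{kakade,mp}. Hussain and Shawe-Taylor announced
an additive dependence on $\log p$, but their corrected bound is
multiplicative \cite{hussain}. Maurer, Pontil and Romera-Paredes \cite{mpr}
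bounded the Rademacher complexity by
$(\sqrt B+4\sqrt{\Lambda\log p})/\sqrt m$, where $\Lambda\le B$ is the largest
normalized eigenvalue of a base kernel. This is again of order
$\sqrt{B\log p/m}$ in the worst case. Fast rates under small loss or small
variance \cite{kloft,larsen} are a separate question, which we do not address.

For the Rademacher complexity of the hypothesis set itself, the factor
$\sqrt{\log p}$ cannot be removed. A generalization bound, however, needs only
the complexity of the loss class, and the usual contraction step ignores that
the loss is bounded. We bound the loss class by a lower quantile of the
supremum whose mean is estimated in \cite{cmr09}. Our results are as follows.
\begin{itemize}
\item Theorem~\ref{th:main} contains the main theorem of \cite{cmr09} and
gives the margin bound
\[
R(h)\le \widehat R_\rho(h)+2\sqrt{\frac Bm}+\sqrt{\frac{2p\log2}{m}}
+\sqrt{\frac{\log(1/\delta)}{2m}} .
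\]
This is the single-kernel bound, constant included, plus a term that does not
involve the margin.
\item The underlying complexity bound has the exact leading constant both for
$p\ll B$ and for $p\gg B$. Its excess over the single-kernel value has the
right order for all $p\ge2$ and $B\ge1$ (Theorem~\ref{th:worst}).
\item The data-dependent form of the bound is optimal for every family of
kernel matrices, in the following sense. No bound for bounded Lipschitz losses
that is built from traces, eigenvalues, alignments or other rotation-invariant
quantities can beat it by more than a universal constant
(Theorem~\ref{th:rot}).
\item At most $B+45(p-1)$ points can be shattered, and the order of the second
term is optimal for $p\le B$ (Theorem~\ref{th:dim}).
\end{itemize}

The geometric tools are not ours. We use the Wills functional, brought to
Gaussian processes by Vitale \cite{vitale}, Mourtada's comparison theorem for
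it \cite{mourtada23}, the functional Santal\'o inequality \cite{ball,akm}, and
Royen's correlation inequality \cite{royen}. Small-ball probabilities were
related to entropy by Kuelbs and Li \cite{kl}, and recently to the Wills
functional by Mourtada \cite{mourtada26}. Lemmas~\ref{lem:contract}
and~\ref{lem:reverse} belong to that line of work, and we claim no novelty for
their geometric content. Replacing a union bound by Gaussian correlation is an
idea of Gluskin \cite{gluskin}. The dimension bound combines Vapnik's random
labels with Catoni's localization \cite{catoni}.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:l1}
and~\ref{sec:l2} give the complexity and margin bounds for $L_1$ and $L_2$
constraints. Section~\ref{sec:dim} treats the margin dimension and
Section~\ref{sec:lower} the lower bounds. Three lemmas are proved in the
appendix.

\section{Preliminaries}
\label{sec:prelim}

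Let $K_1,\dots,K_p$ be positive semidefinite kernels on $X$, let
$K_\mu=\sum_k\mu_kK_k$, and let $\Delta$ be the probability simplex of
$\Rset^p$. With $\|\cdot\|_K$ the norm of the reproducing kernel Hilbert space
of $K$, define
\[
H_p=\bigcup_{\mu\in\Delta}\{h:\|h\|_{K_\mu}\le1/\rho\},\qquad
H'_p=\bigcup_{\mu\ge0,\ \|\mu\|_2=1}\{h:\|h\|_{K_\mu}\le1/\rho\}.
\]
For a sample $S=(x_1,\dots,x_m)$, let $\K_k$ be the kernel matrices and put
\[
\A_k=\frac{\K_k}{m\rho^2},\qquad B_S=\max_k\Tr\A_k,\qquad
\Lambda_S=\max_k\|\A_k\| .
\]
If $K_k(x,x)\le R^2$ for all $x$ and $k$, then
$\Lambda_S\le B_S\le B=R^2/\rho^2$. The restriction of $H_p$ to $S$ is
\begin{equation}\label{eq:restrict}
H_p|_S=\{v\in\Rset^m:\rho^2vv^\top\preceq\K_\mu\text{ for some }\mu\in\Delta\}.
\end{equation}
This set is compact, convex and symmetric, with support function
$z\mapsto\rho^{-1}\max_k\sqrt{z^\top\K_kz}$. The support function of
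$H'_p|_S$ is $z\mapsto\rho^{-1}(\sum_k(z^\top\K_kz)^2)^{1/4}$. Both
restrictions coincide with those of the sets studied in \cite{cmr09}.

A \emph{$b$-loss} $\phi$ is a list of $1$-Lipschitz functions
$\phi_1,\dots,\phi_m$ on $\Rset$, each with values in an interval of length
$2b$. The margin loss $\phi_i(u)=\min(1,(1-y_iu)_+)$ is a $\frac12$-loss, and
$\clip(u)=\max(-1,\min(1,u))$ is a $1$-loss. With $g$ a standard Gaussian
vector, the Gaussian complexity of the loss class is
\[
\Gau_S(\phi\circ H)=\frac1m\E_g\sup_{h\in H}\sum_{i=1}^mg_i\phi_i(h(x_i)).
\]
The Rademacher complexity $\Rad_S$ uses uniform signs $\sigma_i$ in place of
$g_i$. Jensen's inequality gives $\Rad_S\le\sqrt{\pi/2}\,\Gau_S$.

For a random variable $Y\ge0$, define
\[
\Gamma_b(Y)=\inf_{\lambda>0}\Big\{\frac{\lambda b^2}{2}
-\frac1\lambda\log\E e^{-\lambda Y}\Big\}.
\]
This quantity is nondecreasing in $b$ and in the stochastic order, and
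$\Gamma_b(Y)=b\,\Gamma_1(Y/b)$. Since $\E e^{-\lambda Y}$ is at least
$e^{-\lambda\E Y}$ and at least $e^{-\lambda u}\Pr[Y\le u]$, optimizing
$\lambda$ gives
\begin{equation}\label{eq:gamma}
\Gamma_b(Y)\le\E Y,\qquad
\Gamma_b(Y)\le u+b\sqrt{2\log\frac1{\Pr[Y\le u]}}\quad(u\ge0).
\end{equation}
Let $Z_k=\sqrt{g^\top\A_kg}$ and $Z=\max_kZ_k$. Let $Z^\perp$ be the maximum
of $p$ independent variables distributed as $Z_1,\dots,Z_p$. Its law depends
only on the eigenvalues of the individual matrices.

We use three Gaussian inequalities.
\begin{itemize}
\item[(G1)] If $C_1,\dots,C_p$ are closed, convex and symmetric, then
$\Pr[g\in\bigcap_kC_k]\ge\prod_k\Pr[g\in C_k]$ \cite{royen}.
\item[(G2)] If $f$ is convex and $f(g)$ is integrable, then
$\Pr[f(g)\le\E f(g)]\ge\frac12$ \cite{kwapien}.
\item[(G3)] If $f$ is $L$-Lipschitz and $\Pr[f(g)\le u]\ge\frac12$, then
$\Pr[f(g)>u+tL]\le\frac12e^{-t^2/2}$ for $t\ge0$ (Gaussian isoperimetry).
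\end{itemize}
Throughout, $D$ is the Euclidean unit ball, $c$ and $C$ are positive universal
constants, and $\log_+=\max(0,\log)$. Suprema of empirical processes are
assumed measurable.

\section{Complexity bound for $H_p$}
\label{sec:l1}

\begin{theorem}\label{th:main}
For every sample $S$ of size $m$ and every $b$-loss $\phi$,
\begin{equation}\label{eq:main}
\sqrt{2/\pi}\;\Rad_S(\phi\circ H_p)\le\Gau_S(\phi\circ H_p)
\le\frac{\Gamma_b(Z)}{\sqrt m}\le\frac{\Gamma_b(Z^\perp)}{\sqrt m},
\end{equation}
and for every $t\ge0$,
\begin{equation}\label{eq:explicit}
\Gamma_b(Z^\perp)\le\sqrt{B_S}+t\sqrt{\Lambda_S}+b\sqrt{2p\log2}\;e^{-t^2/4}.
\end{equation}
In particular, if $K_k(x,x)\le R^2$ for all $x$ and $k$, then
\[
\Gau_S(\phi\circ H_p)\le\sqrt{\frac{R^2/\rho^2}{m}}+b\sqrt{\frac{2p\log2}{m}} .
\]
\end{theorem}

\begin{proof}
Adding a constant to $\phi_i$ does not change the complexities, so assume
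$|\phi_i|\le b$. Let $T=m^{-1/2}H_p|_S$ and
$\psi(v)=(m^{-1/2}\phi_i(\sqrt m\,v_i))_{i\le m}$. The map $\psi$ is
$1$-Lipschitz with values in $bD$, and
\[
\sup_{v\in T}\ip gv=Z,\qquad
\E\sup_{v\in T}\ip g{\psi(v)}=\sqrt m\,\Gau_S(\phi\circ H_p).
\]
Lemma~\ref{lem:contract} therefore gives the second inequality of
\eqref{eq:main}. The sets $\{Z_k\le u\}$ are convex and symmetric, so (G1)
gives $\Pr[Z\le u]\ge\prod_k\Pr[Z_k\le u]=\Pr[Z^\perp\le u]$. This proves the
third inequality.

As a function of $g$, $Z_k$ is convex and $\sqrt{\Lambda_S}$-Lipschitz, and
$\E Z_k\le\sqrt{B_S}$. Let $u=\sqrt{B_S}+t\sqrt{\Lambda_S}$. By (G2), (G3) and
the inequality $1-s/2\ge2^{-s}$ on $[0,1]$,
\[
\Pr[Z^\perp\le u]\ge\big(1-\tfrac12e^{-t^2/2}\big)^p\ge2^{-pe^{-t^2/2}} .
\]
Now \eqref{eq:gamma} yields \eqref{eq:explicit}. The last statement is the
case $t=0$.
\end{proof}

The theorem contains Theorem~1 of \cite{cmr09}. Indeed, let $\phi$ truncate at
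a level that no $|h(x_i)|$ reaches, and use $\Gamma_b(Z)\le\E Z$. For even
$r$, convexity and the arithmetic--geometric mean inequality give
$\E Z_k^r\le(r-1)!!\,(\Tr\A_k)^{r/2}\le(r\Tr\A_k/2)^{r/2}$. Hence
\[
\Rad_S(H_p)\le\frac{\sqrt\pi}{2}\cdot
\frac{\|(\sqrt{r\Tr\K_k})_{k\le p}\|_r}{m\rho},
\]
which is their bound multiplied by $\sqrt\pi/2<1$.

When the eigenvalues decay, the gain over trace bounds is polynomial. For
$\theta>0$, the standard Gaussian density is at least
$\det(\I+\theta\A_k)^{-1/2}$ times the density of
$N(0,(\I+\theta\A_k)^{-1})$. Applying (G2) under the latter law gives
\[
\Pr\big[Z_k^2\le\Tr\A_k(\I+\theta\A_k)^{-1}\big]
\ge\tfrac12\det(\I+\theta\A_k)^{-1/2},
\]
and so
\[
\Gamma_b(Z^\perp)\le\max_k\sqrt{\Tr\A_k(\I+\theta\A_k)^{-1}}
+b\Big(2p\log2+\sum_k\log\det(\I+\theta\A_k)\Big)^{1/2}.
\]
Suppose that $p\le B$ and that the $j$th eigenvalue of each $\K_k/m$ is at
most $R^2j^{-\beta}$, with $\beta>1$. For $\theta=1/p$, each log-determinant
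is $O_\beta((B/p)^{1/\beta})$, and each trace is at most $p$ times the
corresponding log-determinant. For $b\le1$ the complexity is then
$O_\beta\big(\sqrt{p^{1-1/\beta}B^{1/\beta}/m}\big)$, however the kernels are
correlated.

We turn to classification with labels in $\{-1,+1\}$ and an i.i.d.\ sample.
Let $R(h)=\Pr[yh(x)\le0]$. Let $\widehat R_\rho(h)$ be the fraction of sample
points with $y_ih(x_i)\le1$, that is, those on which the normalized predictor
$\rho h$ has margin at most $\rho$.

\begin{corollary}\label{cor:l1}
Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all
$h\in H_p$ satisfy
\[
R(h)\le\widehat R_\rho(h)+\sqrt{\frac{2\pi}{m}}\,\Gamma_{1/2}(Z)
+3\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
If $K_k(x,x)\le R^2$ for all $x$ and $k$, then with probability at least
$1-\delta$, all $h\in H_p$ satisfy
\begin{equation}\label{eq:margin}
R(h)\le\widehat R_\rho(h)
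+\inf_{t\ge0}\bigg\{2(1+t)\sqrt{\frac Bm}
+e^{-t^2/4}\sqrt{\frac{2p\log2}{m}}\bigg\}
+\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
\end{corollary}

\begin{proof}
Let $\ell_h(x,y)=\min(1,(1-yh(x))_+)$, let $\phi$ be the margin loss, and let
$P$ and $P_m$ denote true and empirical means. Then
$R(h)-\widehat R_\rho(h)\le M:=\sup_h(P\ell_h-P_m\ell_h)$. The standard
Rademacher bound \cite{mrt} states that
$M\le2\Rad_S(\phi\circ H_p)+3\sqrt{\log(2/\delta)/(2m)}$ with probability at
least $1-\delta$. With \eqref{eq:main}, this proves the first claim.

For the second claim we symmetrize directly with Gaussian variables, which
avoids the factor $\sqrt{\pi/2}$. Draw a sample $S'$ of $4m$ labeled points
with Gaussian weights $g_i$, and split it into $m$ blocks of four. In each
block, mark the point with the smallest weight. Given the marks, a marked
weight has mean $-a$ and an unmarked weight has mean $a/3$, where
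$a=\E\max_{i\le4}g_i=1.029\ldots$ Condition on the marks and on the marked
points, which form an i.i.d.\ sample of size $m$, and move the remaining
expectation inside the supremum. This gives
\[
4m\E\Gau_{S'}(\phi\circ H_p)\ge\E\sup_h\,(amP\ell_h-amP_m\ell_h)=am\E M .
\]
Since $a>1$ and $\E M\ge0$, we get $\E M\le4\E\Gau_{S'}(\phi\circ H_p)$. Apply
Theorem~\ref{th:main} to $S'$ with $b=\frac12$, and then McDiarmid's
inequality to $M$.
\end{proof}

Taking $t=0$ gives the bound in the introduction. Taking
$t^2=2\log_+(p/B)$ gives the complexity term
\[
2\sqrt{\frac Bm}+2\sqrt{\frac{2B\log_+(p/B)}{m}}
+\sqrt{\frac{2\min(p,B)\log2}{m}} .
\]
When $p=o(B)$, the ratio of this term to the single-kernel term tends to one.
For the bounds of \cite{cmr09,cmr10,kakade,mp}, and for that of \cite{mpr} in
the worst case, the ratio is of order $\sqrt{\log p}$. For the bound of
\cite{srebro} it grows with $m$.

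\section{Complexity bound for $H'_p$}
\label{sec:l2}

\begin{theorem}\label{th:l2}
Let $Z'=(\sum_kZ_k^4)^{1/4}$ and $B'_S=(\sum_k(\Tr\A_k)^2)^{1/2}$. For every
sample $S$ of size $m$ and every $b$-loss $\phi$,
\[
\sqrt m\,\Gau_S(\phi\circ H'_p)\le\Gamma_b(Z')\le
\min\Big\{3^{1/4}\sqrt{B'_S},\ \sqrt{B'_S}+b\sqrt{2p\log2}\Big\}.
\]
If $K_k(x,x)\le R^2$ for all $x$ and $k$, then $\sqrt{B'_S}\le p^{1/4}R/\rho$.
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:contract} for $T=m^{-1/2}H'_p|_S$.
Since $\E Z_k^4\le3(\Tr\A_k)^2$, we have $\E Z'\le3^{1/4}\sqrt{B'_S}$. By (G1)
and (G2), with probability at least $2^{-p}$ we have $Z_k^2\le\Tr\A_k$ for all
$k$, and then $Z'\le\sqrt{B'_S}$. Apply the two bounds of \eqref{eq:gamma}.
\end{proof}

The coefficient one in front of $p^{1/4}R/\rho$ cannot be lowered: take
$\phi=\clip$ and all $\K_k=R^2\I$, and let $m\to\infty$. The proof of
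\eqref{eq:margin} now gives the following.

\begin{corollary}
If $K_k(x,x)\le R^2$ for all $x$ and $k$, then with probability at least
$1-\delta$, all $h\in H'_p$ satisfy
\[
R(h)\le\widehat R_\rho(h)+\min\bigg\{2(3p)^{1/4}\sqrt{\frac Bm},\
2p^{1/4}\sqrt{\frac Bm}+\sqrt{\frac{2p\log2}{m}}\bigg\}
+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
\end{corollary}

The corresponding term in \cite{cmr09} is $4p^{1/4}\sqrt{B/m}$.

\section{Dimension bound for $H_p$}
\label{sec:dim}

A sample is \emph{shattered} if there are thresholds $r_i$ such that, for
every $\sigma\in\{\pm1\}^m$, some $h_\sigma\in H_p$ satisfies
$\sigma_i(h_\sigma(x_i)-r_i)\ge1$ for all $i$. Let $d(p,B)$ be the largest
size of a shattered sample over all families of $p$ kernels with
$K_k(x,x)\le R^2=B\rho^2$. Theorem~\ref{th:main} suggests a bound of the form
$(\sqrt B+C\sqrt p)^2$. A different argument shows that there is no cross
term.

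\begin{theorem}\label{th:dim}
For all $p\ge1$ and $B>0$,
\[
d(p,B)\le B+45(p-1).
\]
If $2\le p\le B$, then $d(p,B)\ge\lfloor B\rfloor+cp$.
\end{theorem}

\begin{proof}
Rescale so that $R=1$, and let $S$ be shattered. For $z\in\Rset^m$ with sign
pattern $\sigma$, the vector $v=\frac12(h_\sigma-h_{-\sigma})|_S$ lies in
$H_p|_S$ and satisfies $\ip zv\ge\|z\|_1$. Comparing support functions shows
that $H_p|_S\supseteq[-1,1]^m$. By \eqref{eq:restrict}, for each $\sigma$
there is a $\mu\in\Delta$ with $\sigma\sigma^\top\preceq B\K_\mu$. For this
$\mu$ and all $z$,
\[
2\ip z\sigma-z^\top\K_\mu z\le B,\qquad 2\ip z\sigma-\|z\|^2\le m .
\]
Averaging the two inequalities and maximizing over $z$ gives
$2\sigma^\top(\I+\K_\mu)^{-1}\sigma\le(B+m)/2$. Define
$\U_\mu=2(\I+\K_\mu)^{-1}-\I$ and $F_\sigma(\mu)=\sigma^\top\U_\mu\sigma$. The
function $F_\sigma$ is continuous and convex on $\Delta$, and we have shown
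that
\begin{equation}\label{eq:min}
\min_\Delta F_\sigma\le(B-m)/2\quad\text{for every }\sigma .
\end{equation}

Now let $\sigma$ be uniform, fix $\mu$, and put
$f(\mu)=\E F_\sigma(\mu)=\Tr\U_\mu$. An eigenvalue $\lambda$ of $\K_\mu$
corresponds to the eigenvalue $u=(1-\lambda)/(1+\lambda)\in(-1,1]$ of
$\U_\mu$, and
\[
u=\frac u{1+u}+\frac{u^2}{1+u}\ge\frac{1-\lambda}2+\frac{u^2}2 .
\]
Since $\Tr\K_\mu\le m$, summing gives $f(\mu)\ge\frac12\|\U_\mu\|_F^2$. Let
$\V$ be $\U_\mu$ with its diagonal set to zero, so that
$F_\sigma(\mu)=f(\mu)+\sigma^\top\V\sigma$. The eigenvalues $\nu_j$ of $\V$
satisfy
\[
\sum_j\nu_j=0,\qquad|\nu_j|\le2,\qquad\sum_j\nu_j^2\le2f(\mu).
\]
Writing $g_i=\sigma_i|g_i|$, we have
$\sigma^\top\V\sigma=\frac\pi2\E[g^\top\V g\mid\sigma]$. Set
$s=1/(\pi^2+2\pi)$, so that $1-2\pi s=\pi^2s$. By Jensen's inequality and the
bound $y-\log(1+y)\le y^2/(2(1-|y|))$ for $|y|<1$,
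\[
\log\E e^{-s\sigma^\top\V\sigma}\le-\frac12\sum_j\log(1+\pi s\nu_j)
\le\frac{\pi^2s^2\sum_j\nu_j^2}{4(1-2\pi s)}\le\frac s2f(\mu).
\]
Thus $\E e^{-sF_\sigma(\mu)}\le e^{-sf(\mu)/2}$ for every $\mu$.

A union bound over a net of $\Delta$ would now cost a logarithm. Instead we
compare two temperatures. Let
$J_\sigma(s)=\int_\Delta e^{-sF_\sigma(\mu)}d\mu$, where $d\mu$ is the uniform
probability measure. By concavity of the logarithm, and then by convexity of
$F\mapsto\log\int e^{-F}$,
\begin{equation}\label{eq:temp}
\E\log J_\sigma(s)\le\log\int_\Delta e^{-sf(\mu)/2}d\mu
\le\E\log J_\sigma(s/2).
\end{equation}
Let $\mu^*$ minimize $F_\sigma$, and restrict the integral to
$\frac12(\Delta+\mu^*)\subseteq\Delta$. Convexity of $F_\sigma$ and
\eqref{eq:min} give
\[
J_\sigma(s)\ge2^{-(p-1)}\int_\Delta e^{-sF_\sigma((\mu+\mu^*)/2)}d\mu
\ge2^{-(p-1)}e^{s(m-B)/4}J_\sigma(s/2).
\]
Together with \eqref{eq:temp}, this yields
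$m-B\le4(\pi^2+2\pi)(\log2)(p-1)\le45(p-1)$.

For the lower bound, take $n$ and $a_1,\dots,a_p$ from Lemma~\ref{lem:cube}.
Put $n'=\lfloor B\rfloor-n/2$ and $\K_k=a_ka_k^\top\oplus\I_{n'}$. By
Cauchy--Schwarz, the support function of $H_p|_S$ at
$(z,z')\in\Rset^n\times\Rset^{n'}$ satisfies
\[
\sqrt B\Big(\max_k\ip{a_k}z^2+\|z'\|^2\Big)^{1/2}
\ge\sqrt{n/2}\,\max_k|\ip{a_k}z|+\sqrt{n'}\,\|z'\|\ge\|z\|_1+\|z'\|_1 .
\]
So $H_p|_S$ contains the cube, and $n+n'=\lfloor B\rfloor+n/2$ points are
shattered.
\end{proof}

\section{Lower bounds for $H_p$}
\label{sec:lower}

We first show that \eqref{eq:explicit} is sharp. Let $\Psi(p,B)$ be the
supremum of $\sqrt m\,\Gau_S(\clip\circ H_p)$ over all sample sizes, samples,
and families of $p$ kernels with $K_k(x,x)\le R^2=B\rho^2$.

\begin{theorem}\label{th:worst}
For all $p\ge2$ and $B\ge1$,
\[
c\sqrt{B\log(1+p/B)}\le\Psi(p,B)-\sqrt B\le C\sqrt{B\log(1+p/B)} .
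\]
In particular, $\Psi(p,B)=\sqrt B+\Theta(\sqrt p)$ for $p\le B$. Moreover,
$\Psi(p,B)=(1+o(1))\sqrt{2B\log(p/B)}$ as $p/B\to\infty$, uniformly in
$B\ge1$.
\end{theorem}

\begin{proof}
Both upper bounds follow from Theorem~\ref{th:main} with $t^2=2\log_+(p/B)$.
For the lower bounds, take $R=1$.

Suppose first that $p\le8B$. Take $n$ and $a_k$ from Lemma~\ref{lem:cube}, and
let $\eta=\sqrt{n/(8B)}\le1$. Let $m=nl$. For $a\in\Rset^n$, let
$\bar a\in\Rset^m$ repeat each coordinate of $a$ on a group of $l$ points. The
matrices $\K_k=\eta\,\bar a_k\bar a_k^\top+(1-\eta)\I$ have unit diagonal, and
concavity gives
\[
\sqrt{z^\top\K_kz}\ge\eta|\ip{\bar a_k}z|+(1-\eta)\|z\| .
\]
By Lemma~\ref{lem:cube}, $H_p|_S$ therefore contains $\bar\varepsilon/2+v$
whenever $\varepsilon\in\{\pm1\}^n$ and $\|v\|\le\sqrt B-\sqrt{n/8}$. Let
$\varepsilon$ list the signs of the $n$ group sums of $g$. Let
$v=(\sqrt B-\sqrt{n/8})\,g/\|g\|$ if all entries of this vector lie in
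$[-\frac12,\frac12]$, and $v=0$ otherwise. No coordinate of
$\bar\varepsilon/2+v$ is clipped, and the first case has probability tending
to one as $l\to\infty$. Hence
\[
\Psi(p,B)\ge\tfrac12\sqrt{2n/\pi}+\sqrt B-\sqrt{n/8}
\ge\sqrt B+0.04\sqrt n\ge\sqrt B+c\sqrt p .
\]
Kernels may be repeated, so $\Psi$ is nondecreasing in $p$. This proves the
lower bound whenever $p/B$ is at most any fixed constant.

Now let $p/B\to\infty$. Take $S=\{\pm1\}^p$, $m=2^p$ and $K_k(x,x')=x_kx'_k$,
where $x_k$ here denotes the $k$th coordinate. The variables
$\gamma_k=m^{-1/2}\sum_xg_xx_k$ are independent standard Gaussians. Let
$n=\lceil B\log(p/B)\rceil$ and form $n$ disjoint blocks of
$q=\lfloor p/n\rfloor$ indices. Let $J$ contain the index of the largest
$|\gamma_k|$ in each block, and set
\[
h(x)=\frac{\sqrt B}{n}\sum_{k\in J}\operatorname{sign}(\gamma_k)\,x_k\in H_p .
\]
Write $\E_x$ for the average over $S$. By symmetry, $\E_x[x_k\clip(h)]$ equals
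$\operatorname{sign}(\gamma_k)\E_x[h\clip(h)]/\sqrt B$ for $k\in J$, and is
zero otherwise. Also,
\[
\E_x[h\clip(h)]\ge\E_x[h^2-h^4]\ge\frac Bn\Big(1-\frac{3B}n\Big).
\]
The component of $g$ orthogonal to the $p$ coordinate functions is centered
and independent of $h$. Therefore
\[
\Psi(p,B)\ge\E_g\sum_k\gamma_k\E_x[x_k\clip(h)]
\ge\sqrt B\Big(1-\frac{3B}n\Big)\E\max_{k\le q}|\gamma_k| .
\]
Since $B/n\to0$ and $\log q\sim\log(p/B)$, the right side is
$(1-o(1))\sqrt{2B\log(p/B)}$. This proves the remaining claims.
\end{proof}

Next we show that \eqref{eq:main} is sharp for each family. Let
$\A_1,\dots,\A_p$ now be arbitrary positive semidefinite $n\times n$ matrices,
with $Z=\max_k\sqrt{g^\top\A_kg}$ and $\Lambda=\max_k\|\A_k\|$. A
\emph{rotated copy} on $m\ge n$ points is a family of kernel matrices
$\K_k=m\rho^2\Q\A_k\Q^\top$ with $\Q^\top\Q=\I_n$. All rotated copies give the
same law of $Z$. After normalization, they also have the same traces, the same
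alignments $\Tr\A_k\A_l$, and the same nonzero eigenvalues for every
combination of the kernels.

\begin{theorem}\label{th:rot}
Every family $\A_1,\dots,\A_p$ has a sequence of rotated copies, with
$m\to\infty$, such that the $b$-loss $\phi_i(u)=b\sin(u/b+\pi/4)$ satisfies
\[
\liminf_m\sqrt m\,\Rad_S(\phi\circ H_p)\ge c\,\Gamma_b(Z).
\]
For the margin loss with labels $+1$, the same limit is at least
$c\,\Gamma_{1/2}(Z)/\sqrt{\log(2+\Lambda)}$.
\end{theorem}

\begin{proof}
For each $m\ge n$, choose $\xi_1,\dots,\xi_m\in\Rset^n$ with
$\frac1m\sum_i\xi_i\xi_i^\top=\I$, so that their empirical laws converge
weakly to that of a standard Gaussian vector $\xi$. Whitening an i.i.d.\
Gaussian sample achieves this almost surely. Let $\Q$ have rows
$\xi_i^\top/\sqrt m$, and let $T=\conv\bigcup_k\A_k^{1/2}D$. Comparing support
functions gives $H_p|_S=\{(\ip v{\xi_i})_{i\le m}:v\in T\}$ and
$Z=\sup_{v\in T}\ip gv$.

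For either loss, write $\phi$ for the common function $\phi_i$. Let
$(X_v)_{v\in T}$ be the centered Gaussian process with covariance
$\E[\phi(\ip v\xi)\phi(\ip{v'}\xi)]$. On any finite subset of $T$, the process
$m^{-1/2}\sum_i\sigma_i\phi(\ip v{\xi_i})$ has bounded second moments and
converges in law to $X$, by the Lindeberg theorem. Hence
\[
\liminf_m\sqrt m\,\Rad_S(\phi\circ H_p)\ge L:=\E\sup_{v\in T}X_v .
\]
Let $w$ and $N$ be as in Lemma~\ref{lem:reverse}.

For the sine loss, rescale $T$ so that $b=1$. Since
$2\phi(u)\phi(u')=\cos(u-u')+\sin(u+u')$, the covariance is
$\frac12e^{-\|v-v'\|^2/2}$. Thus
\[
\E(X_v-X_{v'})^2=1-e^{-\|v-v'\|^2/2}\ge\tfrac15\min(4,\|v-v'\|^2).
\]
The Sudakov--Fernique inequality on $T\cap D$ gives $w\le\sqrt5L$. Sudakov's
minoration on a maximal $1$-separated subset of $T$ gives
$\sqrt{\log N}\le CL$. Lemma~\ref{lem:reverse} then shows that
$\Gamma_1(Z)\le CL$.

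For the margin loss, take distinct $v,v'\in D$, and put $z=v-v'$ and
$v_s=v'+sz$. Let $\kappa=\E[g_1^2\,1_{0<g_1<1}]>0$. Then
\[
\E\big[\ip z\xi\,\big(\phi(\ip{v'}\xi)-\phi(\ip v\xi)\big)\big]
=\int_0^1\E\big[\ip z\xi^2\,1_{0<\ip{v_s}\xi<1}\big]\,ds\ge\kappa\|z\|^2 .
\]
For the inequality, note that when $v_s\neq0$ the event contains
$\{0<\ip{v_s}\xi/\|v_s\|<1\}$, and split $z$ into its components parallel and
orthogonal to $v_s$. By Cauchy--Schwarz,
$\E(X_v-X_{v'})^2\ge\kappa^2\|z\|^2$, so $L\ge\kappa w$ by Sudakov--Fernique.
Lemma~\ref{lem:reverse} gives
$\Gamma_{1/2}(Z)\le\Gamma_1(Z)\le CL\sqrt{\log(2+\Lambda)}$.
\end{proof}

Consider any bound $\Rad_S(\phi\circ H_p)\le F/\sqrt m$ that holds for all
$b$-losses, where $F$ takes the same value on all rotated copies. The trace and
eigenvalue bounds of \cite{cmr09,cmr10,mpr}, combined with the contraction
lemma, have this form. Theorem~\ref{th:rot} shows that $F\ge c\,\Gamma_b(Z)$
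for every family. If $F$ depends only on the nonzero eigenvalues of the
individual normalized matrices, we may also place these matrices on orthogonal
subspaces. The $Z_k$ are then independent, so $F\ge c\,\Gamma_b(Z^\perp)$. Each
of the two bounds in \eqref{eq:main} is thus optimal for the information it
uses.

\section{Conclusion}

For bounded losses, learning a convex combination of $p\le R^2/\rho^2$ kernels
adds $\Theta(\sqrt{p/m})$ to the worst-case Gaussian complexity of one kernel,
and $\Theta(p)$ to its margin dimension. The data-dependent bound behind the
first statement is the best rotation-invariant bound up to a constant.

Three points remain open. The exact leading constants are proved for Gaussian
complexity; our Rademacher bound carries a factor $\sqrt{\pi/2}$, although
this factor does not enter \eqref{eq:margin}. We do not claim that the
classical constant $2$ in \eqref{eq:margin} is optimal. Finally, for the margin
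loss alone, Theorem~\ref{th:rot} leaves a factor $\sqrt{\log(2+\Lambda)}$,
which does not depend on $p$ or $m$.

\appendix

\section{Lemma~\ref{lem:contract}}

\begin{lemma}\label{lem:contract}
Let $T\subset\Rset^m$ be nonempty, compact and symmetric, and let
$Z=\sup_{v\in T}\ip gv$. If $\psi:T\to bD\subset\Rset^m$ is $1$-Lipschitz,
then $\E\sup_{v\in T}\ip g{\psi(v)}\le\Gamma_b(Z)$.
\end{lemma}

\begin{proof}
The Wills functional of a set $A\subset\Rset^m$ is
\[
W(A)=(2\pi)^{-m/2}\int e^{-\operatorname{dist}(z,A)^2/2}\,dz
=\E\exp\sup_{v\in A}\big(\ip gv-\|v\|^2/2\big).
\]
Mourtada's comparison theorem \cite[Theorem~1.2]{mourtada23} states that
$W(A')\le W(A)$ whenever $A'\subset\Rset^m$ is the image of $A$ under a
$1$-Lipschitz map. With Jensen's inequality it gives, for $\lambda>0$,
\begin{equation}\label{eq:wills}
\lambda\E\sup_{v\in T}\ip g{\psi(v)}-\frac{\lambda^2b^2}2
\le\log W(\lambda\psi(T))\le\log W(\lambda T).
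\end{equation}
The functional Santal\'o inequality \cite{ball,akm} states that even,
nonnegative, integrable functions with $f_1(z)f_2(y)\le e^{-\ip zy}$ for all
$z,y$ satisfy $\int f_1\int f_2\le(2\pi)^m$. Take
\[
f_1(z)=e^{-\operatorname{dist}(z,\lambda T)^2/2},\qquad
f_2(y)=e^{-\|y\|^2/2-\lambda\sup_{v\in T}\ip yv}.
\]
The hypothesis holds because
$\ip zy\le\frac12\|z-\lambda v\|^2+\frac12\|y\|^2+\lambda\ip yv$ for every
$v\in T$. The conclusion reads $W(\lambda T)\,\E e^{-\lambda Z}\le1$. Insert
this in \eqref{eq:wills}, divide by $\lambda$, and take the infimum.
\end{proof}

\section{Lemma~\ref{lem:cube}}

The next lemma is a form of known results on random polytopes \cite{lprt}. We
give a proof by $\varepsilon$-nets, in the manner of \cite{naszodi}.

\begin{lemma}\label{lem:cube}
For every $p\ge2$ there are an even $n\in[cp,p]$ and vectors
$a_1,\dots,a_p\in\{\pm1\}^n$ such that
$\max_k|\ip{a_k}z|\ge\sqrt{2/n}\,\|z\|_1$ for all $z\in\Rset^n$. Equivalently,
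$[-1,1]^n\subseteq\sqrt{n/2}\,\conv\{\pm a_k\}$.
\end{lemma}

\begin{proof}
For $n=2$, the vectors $(1,1)$ and $(1,-1)$ work. Vectors may be repeated, so
it suffices to find $Cn$ suitable vectors for each even $n\ge8$.

Let $t=\sqrt{2/n}\le\frac12$. For $z\neq0$, let
$E_z=\{a\in\{\pm1\}^n:\ip az\ge t\|z\|_1\}$. We bound its uniform probability
$P(E_z)$ from below, assuming by symmetry that $z\ge0$. Let $P'$ make the
coordinates of $a$ independent with mean $t$. Under $P'$, each centered
coordinate has fourth moment at most $(1+t)^2(1-t^2)\le3(1-t^2)^2$. So the
centered variable $Y=\ip az-t\|z\|_1$ satisfies $\E Y^4\le3(\E Y^2)^2$, and
H\"older's inequality gives $\E|Y|\ge\sqrt{\E Y^2/3}$. Since
$\frac12\E|Y|=\E Y_+\le\sqrt{P'(E_z)\E Y^2}$, we get $P'(E_z)\ge1/12$. By
Cauchy--Schwarz,
\[
P'(E_z)^2\le(1+t^2)^nP(E_z)\le e^2P(E_z).
\]
Thus every $E_z$ has probability at least $\varepsilon=1/(144e^2)$.

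The $\varepsilon$-net theorem \cite{hw} states that, for a family of VC
dimension $d$, some $O((d/\varepsilon)\log(1/\varepsilon))$ points meet every
member of probability at least $\varepsilon$. Halfspaces of $\Rset^n$ have VC
dimension $n+1$, so $Cn$ vectors meet every $E_z$.
\end{proof}

\section{Lemma~\ref{lem:reverse}}

\begin{lemma}\label{lem:reverse}
Let $T\subset\Rset^n$ be compact, convex and symmetric. Let
$Z=\sup_{v\in T}\ip gv$, $w=\E\sup_{v\in T\cap D}\ip gv$ and
$\Lambda=\max_{v\in T}\|v\|^2$, and let $N$ be the least number of translates
of $D$ that cover $T$. Then
\[
\Gamma_1(Z)\le C\big(w+\sqrt{\log N}\big),\qquad
\log N\le Cw^2\log(2+\Lambda).
\]
\end{lemma}

\begin{proof}
If $T\subseteq D$, then $N=1$ and $\Gamma_1(Z)\le\E Z=w$. Otherwise $T$
contains two opposite unit vectors, so $w\ge\sqrt{2/\pi}$. Work in the span of
$T$, and let $T^\circ$ be its polar body.

The duality theorem of Artstein, Milman and Szarek \cite[Theorem~1]{ams}
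provides universal constants $\alpha,\beta>0$ such that $D$ is covered by at
most $N^\beta$ translates of $\alpha T^\circ$. By Markov's inequality, with
probability at least $\frac12$,
\[
g\in2w(T\cap D)^\circ=2w\conv(T^\circ\cup D)\subseteq2w(T^\circ+D).
\]
The last set is covered by $N^\beta$ translates of $2w(1+\alpha)T^\circ$. By
Anderson's inequality, no translate has larger Gaussian measure than the
centered body. Hence $\Pr[Z\le2w(1+\alpha)]\ge\frac12N^{-\beta}$. The first
claim follows from \eqref{eq:gamma} and $w\ge\sqrt{2/\pi}$.

For $v\in T$ and $j\ge0$, we have
$T\cap(v+2^{j+1}D)\subseteq v+2^{j+1}(T\cap D)$. By Sudakov's minoration, the
set on the left is covered by $e^{Cw^2}$ balls of radius $2^j$ centered in
$T$. Start from $T\subseteq\sqrt\Lambda\,D$ and halve the radius
$\lceil\log_2\sqrt\Lambda\rceil$ times. This proves the second claim.
\end{proof}

\end{document}
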